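# The Exact Worst-Case Rate of Dykstra's Algorithm with Tangent Super Half-spaces for Smooth Nondegenerate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The δ-super half-space algorithm of Bregman, Censor, Reich and Zepkowitz-Malachi stores one half-space for each convex set, and constructs a new one only when the current iterate violates that set. We determine what this rule costs.

Suppose that near the solution the objective is strongly convex and the data have Lipschitz gradients, that the active constraints are nondegenerate, and that the new half-spaces come from unrelaxed linearization or from interior points. If $r$ nonlinear constraints are active, then the error after $k$ steps is $O(\exp(-ck^{1/(r+1)}))$ for every almost cyclic control.

The exponent is optimal for every $r\ge1$. It is attained, with cyclic control, in the orthogonal projection of a point onto the intersection of $r$ parabolic cylinders and $r$ half-spaces in $\mathbb R^{3r}$.

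## 1 Introduction

Dykstra's algorithm [5, 2] computes the nearest point of an intersection of closed convex sets from projections onto the individual sets. Deutsch and Hundal [4] proved that it converges linearly in the polyhedral case. Wang and Pong [13] obtained a linear rate for $C^2$-cone reducible sets under a relative interior condition and strict complementarity.

Projections onto nonlinear sets may be expensive. Iusem and Svaiter [7] replaced them by subproblems with one or two linear constraints, and proved a linear rate when the original constraints are themselves linear. Bregman, Censor, Reich and Zepkowitz-Malachi [3] included this method in their δ-super half-space (δ-SHS) algorithm, for which they proved convergence without a rate. Pang [11] studied a related distributed method and bounded the dual gap by $O(1/k)$ for one set and by $O(1/k^{1/3})$ for several. In [10] he obtained a linear rate for sums of smooth finite-valued functions, a setting which excludes constraints.

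The δ-SHS algorithm tests the *incoming* iterate against the constraint, although the point which it projects is a deflected one. If the incoming iterate is feasible, the old half-space is used again, however poor an approximation it has become. The other constraints may therefore keep returning the iterate to a set, and so prevent its half-space from being improved. How long can this last, and can one such delay take place inside another?

In the present paper we answer both questions for smooth, nondegenerate problems and tangent half-spaces (Assumptions (D1)–(D3) below). The delays can be nested, and each active nonlinear constraint can cost one more logarithmic factor. With $r$ such constraints, accuracy $\epsilon$ is reached in $O(\log^{r+1}(1/\epsilon))$ steps (Theorem 5), and for each $r\ge1$ there is a problem which requires this many (Theorem 6). Dykstra's algorithm with exact projections converges linearly on these same problems. To our knowledge, only polynomial bounds have been published for half-space versions of Dykstra's algorithm with several nonlinear constraints.

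Two of our tools are borrowed. The use of Hoffman's bound [6] for dual coordinate methods follows Luo and Tseng [9]. Induction on the number of different operators used in a time interval goes back to Amemiya and Ando [1], and Lemma 4 is an analogue of inequalities for products of orthogonal projections studied by Kirchheim, Kopecká and Müller [8].

## 2 The δ-SHS Algorithm: Definitions and Assumptions

### 2.1 The Algorithm

Let $q_1,\dots,q_m:\mathbb R^n\to\mathbb R$ be convex. The problem is

$$\min\{f(x)\mid x\in Q\},\qquad Q=\bigcap_{i=1}^m Q_i,\qquad Q_i=\{x\mid q_i(x)\le0\}.\tag{1}$$

We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and keep the hypotheses of [3].

- **Assumption (A).** The function $f$ is a co-finite Bregman function with zone $\operatorname{int}(\operatorname{dom}f)$ and global minimizer $x^0$. It is zone consistent for half-spaces, and intersections of two half-spaces, which meet the zone. Each $Q_i$ meets the zone. Some $\bar y\in Q\cap\operatorname{dom}f$ satisfies $q_i(\bar y)<0$ for every nonaffine $q_i$.

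The basic example is $f(x)=\frac12\|x-x^0\|^2$. For a fixed $\delta\in(0,1]$, a δ-SHS for $Q_i$ at $x\notin Q_i$ is a half-space which contains $Q_i$ and lies at distance at least $\delta q_i(x)$ from $x$. The control $\{i(k)\}$ is almost cyclic: any $T$ consecutive steps after the first visit all the indices.

**Algorithm 1** ([3, Algorithm 8]).

**1. Data.** A point $x^k$ and affine functions $h_i^k$ with gradients $a_i^k$, $1\le i\le m$. Put $L_i^k=\{x\mid h_i^k(x)\le0\}$.

**2. Initialization.** Start at $x^0$ with all $h_i^0=0$.

**3. Iterative step.** Let $i=i(k)$ and define $z^k$ by $\nabla f(z^k)=\nabla f(x^k)+a_i^k$.

3.1. If $q_i(x^k)\le0$, let $x^{k+1}$ minimize $D_f(\cdot,z^k)$ over $L_i^k$, and put $h_i^{k+1}=\lambda_kh_i^k$.

3.2. If $q_i(x^k)>0$, choose a δ-SHS $S^k=\{x\mid\sigma^k(x)\le0\}$ for $Q_i$ at $x^k$, with $\sigma^k$ affine. Let $x^{k+1}$ minimize $D_f(\cdot,z^k)$ over $L_i^k\cap S^k$, and put $h_i^{k+1}=\lambda_kh_i^k+\lambda_k'\sigma^k$.

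Here $\lambda_k,\lambda_k'\ge0$ are Karush–Kuhn–Tucker multipliers of the subproblem. The other functions $h_j^k$ are left unchanged.

In case 3.2 we say that $i$ is *cut* at step $k$. Put $\varphi_k=f(x^k)+\sum_ih_i^k(x^k)$ and let $x^*$ solve (1). The following facts are Lemmas 10 and 11, Theorem 13 and formulas (45), (48), (50), (65) and (75) of [3]. We have $x^k\to x^*$, the sequence $\{a_i^k\}$ is bounded for each nonaffine $q_i$, and

$$h_i^k\le0\ \text{ on }Q_i,\qquad \nabla f(x^k)+\sum_ia_i^k=0,\qquad h_{i(k)}^{k+1}(x^{k+1})=0,\tag{2}$$

$$\varphi_{k+1}-\varphi_k\ge D_f(x^{k+1},x^k),\tag{3}$$

$$\Delta_k:=f(x^*)-\varphi_k=D_f(x^*,x^k)-\sum_ih_i^k(x^*)\ \downarrow\ 0.\tag{4}$$

### 2.2 Assumptions at the Solution

Among the indices with $q_i(x^*)=0$, let $J_0$ consist of those with affine $q_i$ and let $J$ consist of the others. Put $r=|J|$.

- **Assumption (D1).** The point $x^*$ lies in the zone of $f$. Near $x^*$, the function $f$ is strongly convex, and $f$ and the $q_i$, $i\in J$, have Lipschitz gradients.
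- **Assumption (D2).** The vectors $\nabla q_i(x^*)$, $i\in J$, are linearly independent modulo $Y=\operatorname{span}\{\nabla q_i\mid i\in J_0\}$.
- **Assumption (D3).** The super half-spaces are *tangent* in the following sense. If an affine constraint $i$ is cut, then $S^k=Q_i$. There is a $K_0$ such that, whenever $i\in J$ is cut at a sufficiently late step $k$, we have $q_i(x^{k+1})\le K_0\|x^{k+1}-x^k\|^2$.

The affine constraints may be linearly dependent, and strict complementarity is not assumed. In Section 5 we verify (D3) for both constructions of [3], the first taken without relaxation.

## 3 Rate of Convergence of Algorithm 1

Throughout this section (A) and (D1)–(D3) hold. We consider only steps after a sufficiently large $k_0$. The letters $C,c$ denote positive constants, independent of the steps considered, which may change from line to line.

On the iterates, $D_f$ is comparable to the squared distance. If $q_i(x^*)<0$, then by (2) the function $h_i^k$ eventually vanishes at an interior point of $Q_i$, and hence is zero. We therefore ignore such indices.

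For $i\in J_0$, the function $h_i^k$ is a nonnegative multiple of $q_i$, and each visit to $i$ ends in $Q_i$. For $i\in J$, convexity on the segment $[x,\bar y]$ gives

$$\operatorname{dist}(x,Q_i)\le C\max\{q_i(x),0\}\quad\text{for }x\text{ near }x^*.\tag{5}$$

Finally, $A(k,l)$ denotes the set of indices in $J$ which are cut at one or more of the steps $k,\dots,l-1$.

### 3.1 Three Lemmas

**Lemma 2** *Let $i\in J$, let $v\in Q_i$ be near $x^*$, and put $n_i(v)=\nabla q_i(v)/\|\nabla q_i(v)\|$. If $h$ is affine with gradient $a$ and $h\le0$ on $Q_i$, then*

$$\big\|a-\|a\|n_i(v)\big\|^2\le C\|a\|\,|h(v)|.\tag{6}$$

**Proof.** Put $b=\nabla q_i(v)$. Its norm is bounded away from zero by (D2). The points $v+d$ with $\langle b,d\rangle+\frac L2\|d\|^2\le0$ form the ball with center $v-b/L$ and radius $\|b\|/L$. For a large fixed $L$ this ball lies in $Q_i$, by (D1). Maximizing $h$ over it gives $\|a\|\|b\|-\langle a,b\rangle\le L|h(v)|$. Multiply by $2\|a\|/\|b\|$. ■

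The next lemma bounds future progress by recent movement. The bound improves from first to second order as long as no new index is cut.

**Lemma 3** *Let $k\ge k_0$, $k+T\le l\le l'$ and $\omega=\max_{k\le j\le l}\|x^j-x^l\|$. Then*

$$\varphi_{l'}-\varphi_l\le C\omega.\tag{7}$$

*If, in addition, $A(k,l)=A(k,l')$, then*

$$\varphi_{l'}-\varphi_l+\|x^{l'}-x^l\|^2\le C\omega^2.\tag{8}$$

**Proof.** Write $x,h_i,a_i$ for the data at time $l$, and use primes for time $l'$. We may assume that $\omega\le1$. By (2), the gradient of $f+\sum_ih_i'$ vanishes at $x'$. Evaluating this function at $x$ gives

$$\varphi_{l'}-\varphi_l+D_f(x,x')=\sum_i(h_i'-h_i)(x).\tag{9}$$

Let $d_i$ be the gradient of $h_i'-h_i$, so that $\sum_id_i=\nabla f(x)-\nabla f(x')$.

For $i\in J_0$ write $h_i=\mu_iq_i$ and $h_i'=\mu_i'q_i$. By Hoffman's theorem [6], the distance to the solution set of a consistent linear system is at most a constant, depending only on its matrix, times the residual. Hence there is a $\tilde\mu\ge0$ with

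$$\sum_{J_0}\tilde\mu_i\nabla q_i=\sum_{J_0}\mu_i'\nabla q_i,\qquad \|\tilde\mu-\mu\|\le C\Big\|\sum_{J_0}d_i\Big\|.$$

All these $q_i$ vanish at $x^*$, so replacing $\mu'$ by $\tilde\mu$ does not change the function $\sum_ih_i'$. After this replacement,

$$\sum_{J_0}\|d_i\|\le C\Big(\|x-x'\|+\sum_J\|d_i\|\Big).\tag{10}$$

In particular, all the $d_i$ are bounded.

Let $u^i$ be the iterate produced by the last visit to $i$ before time $l$. Then $h_i(u^i)=0$ and $\|u^i-x\|\le\omega$, so

$$(h_i'-h_i)(x)\le h_i'(u^i)+\omega\|d_i\|.\tag{11}$$

If $i\in J_0$, then $h_i'(u^i)\le0$. If $i\in J$, then $\operatorname{dist}(u^i,Q_i)\le C\omega$, because either the visit began in $Q_i$, or (D3) and (5) apply. Thus $h_i'(u^i)\le C\omega$, and (7) follows from (9).

Suppose now that $A(k,l)=A(k,l')=:A$. There are two kinds of indices in $J$.

Let $i\in J\setminus A$. Then $h_i'$ is a multiple of $h_i$, so $h_i'(u^i)=0$ in (11). If $a_i\ne0$, then $d_i$ is a multiple of $n_i:=a_i/\|a_i\|$. Lemma 2, applied to $h_i/\|a_i\|$ at $x^*$, gives $\|n_i-n_i(x^*)\|^2\le C\|u^i-x^*\|$. If $a_i=0$, then $d_i=0$ and we put $n_i=n_i(x^*)$.

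Let $i\in A$. The function $h_i$ is a multiple of the one stored at the last cut of $i$ before time $l$. It therefore vanishes at the iterate produced by that cut. By (D3) and (5), there is a $v^i\in Q_i$ within $C\omega^2$ of that iterate. Hence $|h_i(v^i)|\le C\omega^2$ and $\|v^i-x\|\le C\omega$. With $s_i=-h_i'(v^i)\ge0$ we obtain

$$(h_i'-h_i)(x)\le-s_i+C\omega^2+C\omega\|d_i\|.\tag{12}$$

Lemma 2, applied to $h_i$ and $h_i'$ at $v^i$, shows that $d_i$ is within $C(\omega+\sqrt{s_i})$ of a multiple of $n_i:=n_i(v^i)$.

For large $k_0$, the unit vectors $n_i$, $i\in J$, are close to the $n_i(x^*)$. By (D2) they are uniformly linearly independent modulo $Y$. Put $s=\sum_As_i$. Projecting $\sum_id_i=\nabla f(x)-\nabla f(x')$ onto $Y^\perp$, and then using (10), we get

$$\sum_i\|d_i\|\le C\big(\|x-x'\|+\omega+\sqrt s\big).$$

By (9), (11) and (12), the number $W=\varphi_{l'}-\varphi_l+D_f(x,x')+s$ now satisfies $W\le C\omega^2+C\omega\sqrt W$. Therefore $W\le C\omega^2$, which proves (8). ■

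**Lemma 4** *For all $l\ge k\ge k_0$, however far apart,*

$$\|x^l-x^k\|^2\le C(\varphi_l-\varphi_k).\tag{13}$$

**Proof.** If $l-k\le T$, use (3) and the Cauchy–Schwarz inequality. For longer intervals we use induction on $p=|A(k,l)|$, allowing the constant to depend on $p\le r$.

Let $j$ be the least integer in $[k+T,l]$ with $A(k,j)=A(k,l)$. Either $j=k+T$, or $|A(k,j-1)|<p$ and the induction hypothesis applies to every subinterval of $[k,j-1]$. In both cases (3) yields

$$\max_{k\le j'\le j}\|x^{j'}-x^j\|^2\le C(\varphi_j-\varphi_k).$$

By (8), $\|x^l-x^j\|^2$ obeys a bound of the same form. ■

### 3.2 The Rate Theorem

**Theorem 5** *Let Assumptions (A) and (D1)–(D3) hold, and let $r$ be the number of nonaffine constraints active at $x^*$. For any sequence generated by Algorithm 1 there are $C,c>0$ such that*

$$\|x^k-x^*\|\le C\exp\big(-ck^{1/(r+1)}\big)\quad\text{for all }k\ge0.\tag{14}$$

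**Proof.** In Step 1 we derive two estimates of progress. In Step 2 we bound the length of an interval in terms of the number of indices cut in it.

**Step 1:** Let $l'\to\infty$ in (7) and apply (13). This gives

$$\varphi_l-\varphi_{l-T}\ge c_1\Delta_l^2\qquad(l\ge k_0+T)\tag{15}$$

with a fixed $c_1>0$. Next, let $k+T\le j\le l$ and $A(k,j)=A(k,l)$. By (8) and (13), $\varphi_l-\varphi_j\le C(\varphi_j-\varphi_k)$. Thus, for a fixed $\theta\in(0,1)$,

$$\varphi_l-\varphi_j\le\theta(\varphi_l-\varphi_k).\tag{16}$$

**Step 2:** We may assume that $\Delta_{k_0}\le1$. Given a small $\epsilon>0$, choose a positive integer $\Lambda=O(\log(1/\epsilon))$ with $\theta^{\Lambda-1}<c_1\epsilon^2$. We claim that, for $l\ge k\ge k_0$ and $0\le p\le r$,

$$\Delta_l\ge\epsilon\ \text{ and }\ |A(k,l)|\le p\quad\text{imply}\quad l-k<T\Lambda^{p+1}.\tag{17}$$

Suppose that this fails, and take the least $p$ for which it does. Put $k_j=k+jT\Lambda^p$ for $0\le j\le\Lambda$. Each set $A(k_j,k_{j+1})$ has at least $p$ elements: this is trivial for $p=0$, and follows from the minimality of $p$ otherwise. Hence $A(k_j,k_{j+1})=A(k_j,l)$. Applying (16) repeatedly, we obtain

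$$\varphi_l-\varphi_{l-T}\le\varphi_l-\varphi_{k_{\Lambda-1}}\le\theta^{\Lambda-1}<c_1\epsilon^2,$$

contrary to (15).

With $p=r$, (17) shows that $\Delta_l<\epsilon$ as soon as $l\ge k_0+T\Lambda^{r+1}$. Since $\|x^l-x^*\|^2\le C\Delta_l$ by (4), the theorem follows. ■

## 4 Sharpness of the Exponent

**Theorem 6** *For every $r\ge1$ there are a point $x^0\in\mathbb R^{3r}$, convex quadratic functions $q_1,\dots,q_r$ and linear functions $q_{r+1},\dots,q_{2r}$ with the following properties for $f(x)=\frac12\|x-x^0\|^2$. All constraints are active at $x^*$, with linearly independent gradients and positive multipliers. If Algorithm 1 is run with the cyclic control $1,\dots,2r,1,\dots$ and with*

$$S^k=\{x\mid q_{i(k)}(x^k)+\langle\nabla q_{i(k)}(x^k),x-x^k\rangle\le0\},\tag{18}$$

*then there are $C,c>0$ such that, for all large $k$,*

$$\exp\big(-Ck^{1/(r+1)}\big)\le\|x^k-x^*\|\le\exp\big(-ck^{1/(r+1)}\big).\tag{19}$$

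We shall make the algorithm behave like a counter with $r$ digits. Cuts of the first $i-1$ sets keep pushing the iterate back into $Q_i$, and logarithmically many of them are needed before $i$ is cut again. The cut of $i$ then restarts the lower digits. The proof occupies the rest of this section.

### 4.1 Construction of the Sets

Put $a=1/(4r)$. Let $F$ be the $r\times r$ matrix with $F_{ii}=1$, $F_{li}=a$ for $l<i$, and $F_{li}=-2a$ for $l>i$. For $j<i$,

$$(F^\top F)_{ji}\le-a+4a^2(r-2)<0.\tag{20}$$

Choose numbers

$$\tfrac15<\rho_1<\gamma_1<\rho_2<\gamma_2<\dots<\rho_r<\gamma_r<\tfrac13$$

and put $R=\operatorname{diag}(\rho_i)$ and $\Gamma=\operatorname{diag}(\gamma_i)$. The interlacing gives

$$(\gamma_i-\rho_l)F_{li}>0\quad\text{for all }i,l.\tag{21}$$

By (20), we can take all these numbers so close to $1/4$ that, for $j<i$,

$$\big(F^\top(I-R)^{-1}F\big)_{ji}<0,\qquad\big(F^\top[\gamma_jI+(I-R)^{-1}(\gamma_iI-R)]F\big)_{ji}<0.\tag{22}$$

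For a small $g>0$ put $G=gF$, $E=(I-R-GG^\top)^{1/2}$ and $H=[\,G\ \ R^{1/2}\ \ E\,]$. Then $E$ is invertible and $HH^\top=I$. Writing $x=(w,t,s)\in(\mathbb R^r)^3$, define

$$q_i(x)=t_i+\tfrac12w_i^2,\qquad q_{r+i}(x)=(Hx)_i\qquad(1\le i\le r),$$

$$x^0=(0,\gamma,0)+H^\top\eta,\qquad\eta=\eta_0(1,\dots,1,4r),$$

where $\eta_0>0$ is small. The gradients at $0$ are linearly independent, so Slater's condition holds. The solution is $x^*=0$, with multipliers $\gamma$ and $\eta$.

We choose first $g$, then a constant $K$ which appears below, and finally $\eta_0$. Constants may depend on $g$ and $K$, except in terms written $O(g^j)$, but not on $\eta_0$ until the end of the proof.

### 4.2 One Cycle

The half-space tangent to $Q_i$ at $w_i=p_i$ is $\{\tau_i\le0\}$, where

$$\tau_i(x)=t_i+p_iw_i-\tfrac12p_i^2=q_i(x)-\tfrac12(w_i-p_i)^2.\tag{23}$$

After the first $r$ steps, the stored functions will always have the form $h_i=y_i\tau_i$ and $h_{r+i}=\mu_iq_{r+i}$. By (2), the iterate is then determined by $\xi=(p,y-\gamma,\mu-\eta)$:

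$$x=-\big((y_ip_i)_i,\ y-\gamma,\ 0\big)-H^\top(\mu-\eta).\tag{24}$$

Put $u=w-p$ and $B=Hx$. We call such data a *state* if $\tau_i(x)=0$ for all $i\le r$.

The maps $\xi\mapsto x$ and $\xi\mapsto(u,\tau(x),B)$ vanish at $0$ and have invertible derivatives there. For the first map this follows from $\dot x=-(\Gamma\dot p,\dot y,0)-H^\top\dot\mu$ and the invertibility of $E$. On the kernel of the second derivative map we have $\dot w=\dot p$, $\dot t=0$ and $H\dot x=0$. Hence $\|\dot x\|^2=-\langle\Gamma\dot p,\dot p\rangle$, so $\dot x=0$ and $\dot\xi=0$. Consequently, for states in a fixed ball around $\xi=0$,

$$\|\xi\|\asymp\|x\|\asymp\|u\|+\|B\|,\tag{25}$$

where $\asymp$ means equality up to constant factors. The first equivalence does not require $\tau(x)=0$.

A *cycle* consists of the visits $r+1,\dots,2r,1,\dots,r$.

**Lemma 7** *Consider a state with $\mu+B\ge0$ and put $\hat u=u-G^\top B$. In the next cycle, an index $i\le r$ is cut if and only if*

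$$\hat q_i:=\tfrac12\hat u_i^2-\sqrt{\rho_i}\,B_i-p_i(G^\top B)_i>0.\tag{26}$$

*Put $v_i=\gamma_i\hat u_i$ for these indices and $v_i=0$ for the others. Suppose that $\|B\|\le C_1|\hat u_i|$ for each cut index, and that $\|\xi\|$ is sufficiently small, depending on $C_1$. Then the cycle ends in a state with $\|\xi'\|=O(\|\xi\|)$ and, up to errors $O(\|\xi\|(\|B\|+\|v\|))$,*

$$B'=RB-Gv,\qquad u_i'=\begin{cases}-v_i&\text{if $i$ is cut,}\\ \hat u_i&\text{otherwise.}\end{cases}\tag{27}$$

**Proof.** The rows of $H$ are orthonormal. The first $r$ visits therefore replace $\mu$ by $\mu+B$ and $x$ by $\hat x=x-H^\top B$, and $H\hat x=0$. By (23), $q_i(\hat x)=\hat q_i$. A visit to $i\le r$ involves only the plane $(w_i,t_i)$, in which the deflected point is $(\hat w_i,\hat t_i)+y_i(p_i,1)$. This proves the first assertion.

If $i$ is not cut, then

$$p_i'=p_i,\qquad y_i'=y_i+\frac{\tau_i(\hat x)}{1+p_i^2}.$$

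If $i$ is cut, then projection onto the half-space (18) alone gives

$$p_i'=\hat w_i=p_i+\hat u_i,\qquad y_i'=y_i+\frac{\hat q_i-y_ip_i'\hat u_i}{1+p_i'^2}.$$

In both cases $y_i'>0$ and, up to errors $O(\|\xi\|(\|B\|+|v_i|))$,

$$t_i'-\hat t_i=y_i-y_i'=\sqrt{\rho_i}\,B_i,\qquad w_i'-\hat w_i=y_ip_i-y_i'p_i'=-v_i.$$

For a cut index, $u_i'=w_i'-\hat w_i=-(\gamma_i+O(\|\xi\|))\hat u_i$. By (23), the value of the old function $\tau_i$ at the new point is $\frac12u_i'^2-\frac12(u_i'+\hat u_i)^2$, which is negative because $\gamma_i<1/3$. The new point thus lies in the stored half-space, and is indeed the projection onto the intersection of the two. Applying $H$ to $x'-\hat x$ completes the proof. ■

### 4.3 One Episode

For a state define

$$U=u-G^\top(I-R)^{-1}B,\qquad\Sigma_l=\sum_{j\le l}|U_j|,\qquad V_l=|U_l|-g\Sigma_{l-1},\qquad\varepsilon=\Sigma_r.$$

By (27), a cycle in which no $i\le r$ is cut changes $U$ only by $O(\|\xi\|\|B\|)$.

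**Definition 8** *A state in the ball where (25) holds is called **regular** if $U_1,\dots,U_{r-1}>0$, $|U_1|\ge\varepsilon^{3/2}$ and, for all $l$,*

$$V_l>0,\qquad |U_1|/K\le B_l\le K|U_1|,\qquad\mu_l+B_l\ge\varepsilon.$$

**Lemma 9** *Let $g$ be sufficiently small and then $K$ sufficiently large. From a regular state with sufficiently small $\varepsilon$, the algorithm reaches another regular state, marked by $+$, after at least $c\log(1/\varepsilon)$ cycles. Moreover, there is an index $i$ such that, with $\beta=|U_i|$:*

*(a) $|U_j|\le\varepsilon^c\beta$ for $j<i$;*

*(b) $V_l^+\ge c\beta$ for $l\le i$, and $V_l^+\ge V_l$ for $l>i$;*

*(c) $\Sigma_i^+\le\beta/2$, and $\Sigma_l^+\le\Sigma_l-\beta/2$ for $l\ge i$.*

We call this part of the run an *episode* of *level* $i$ and *size* $\beta$.

**Proof.** The proof has four steps. Step 1 describes the wait for the first cut, Steps 2 and 3 describe the cuts, and Step 4 examines the resulting state. Only cuts of indices $i\le r$ are counted, and $o(\cdot)$ refers to $\varepsilon\to0$. The formulas below give $\|u\|+\|B\|=O(\varepsilon)$ in each successive state, so (25) keeps $\|\xi\|=O(\varepsilon)$ throughout.

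**Step 1:** Put $b=|U_1|$. Since all $V_l>0$, we have $|U_l|\ge gb$ and $|U_r|\ge g\varepsilon/2$. Let $\nu_0=\lceil\log_3(1/\varepsilon)\rceil$, and indicate the state after $\nu$ cycles by the argument $\nu$.

Suppose that $\nu\le\nu_0$ and that the first $\nu$ cycles contain no cut. Since $\rho_r<1/3$, induction with (27) gives

$$\|B(\nu)\|\le3^{-\nu}\|B\|,\qquad B_l(\nu)=\rho_l^\nu B_l+O(\varepsilon b3^{-\nu}),\qquad U(\nu)=U+O(\varepsilon b).$$

As $5/3<\sqrt3$, we have $(5/3)^{\nu_0}\le C\varepsilon^{-1/2}$, and therefore $\varepsilon3^{-\nu}=o(\rho_l^\nu)$ uniformly in $\nu\le\nu_0$. Thus $B(\nu)>0$, so $\mu+B$ increases and Lemma 7 remains applicable. Also,

$$\hat q_l(\nu)=\tfrac12\hat u_l(\nu)^2-(1+o(1))\rho_l^{\nu+1/2}B_l,\qquad\hat u_l(\nu)=U_l+O\big(b(3^{-\nu}+\varepsilon)\big).\tag{28}$$

For $\nu=\nu_0$ this gives $\hat q_r>0$, because $\rho_r^{\nu_0}B_r=o(\varepsilon^2)$. Hence there is a first $N\le\nu_0$ for which some $\hat q_l(N)$ is positive. By (28), $5^{-N}b\le C\varepsilon^2$. Since $b\ge\varepsilon^{3/2}$, it follows that $N\ge c\log(1/\varepsilon)$. In particular, $\hat u_l(\nu)=(1+o(1))U_l$ for $\nu=N-1$ and $\nu=N$.

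Let $i$ be the largest index with $\hat q_i(N)>0$, and put $\beta=|U_i|$. Then $\beta^2\ge c\rho_i^Nb$. On the other hand, $\hat q_l(N-1)\le0$ gives $U_l^2\le C\rho_l^Nb$ for every $l$. Therefore

$$|U_l|\le C(\rho_l/\rho_i)^{N/2}\beta.$$

For $l<i$ this proves (a). Summing over all $l$ gives $\varepsilon\le C\varepsilon^{-1/4}\beta$, that is,

$$\beta\ge c\varepsilon^{5/4}.\tag{29}$$

**Step 2:** Let $e_i$ be the $i$th unit vector and put $\bar U=(0,\dots,0,U_{i+1},\dots,U_r)$. We have $\|B(N)\|=o(b)$, so Lemma 7 applies. By (a) and (28), $\hat u(N)=\bar U+U_ie_i+o(\beta)$. Whichever indices below $i$ are also cut, we obtain

$$B(N+1)=-\gamma_iU_iGe_i+o(\beta),\qquad u(N+1)=\bar U-\gamma_iU_ie_i+o(\beta).\tag{30}$$

The entries of $B(N+1)$ are at least $-\beta/2$. Hence those of $\mu+B$ are still at least $\varepsilon-\beta/2>0$.

If $U_i<0$, then $i=r$ and we end the episode here, with

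$$B^+=\gamma_r\beta Ge_r+o(\beta),\qquad U^+=\gamma_r\beta\big(e_r-G^\top(I-R)^{-1}Ge_r\big)+o(\beta).\tag{31}$$

**Step 3:** If $U_i>0$, we perform one more cycle. By (29), $\varepsilon^2=o(\beta)$. Thus (26) and (30) give

$$\hat q_l=\sqrt{\rho_l}\,\gamma_i\beta G_{li}+o(\beta),\qquad\hat u=\bar U-\gamma_i\beta e_i+\gamma_i\beta G^\top Ge_i+o(\beta).$$

By the signs of the entries of $F$, exactly the indices $1,\dots,i$ are cut. By (20), each of them satisfies $|\hat u_j|\ge c\beta$, so Lemma 7 applies again. We end the episode after this cycle. Absorbing the $o(\beta)$ terms, we find

$$B^+=\gamma_i\beta\big(g(\gamma_iI-R)Fe_i+O(g^3)\big),$$

$$U_j^+=-\gamma_i\beta\Big(g^2\big(F^\top[\gamma_jI+(I-R)^{-1}(\gamma_iI-R)]F\big)_{ji}+O(g^4)\Big)\quad(j<i),\tag{32}$$

together with $U_i^+=(\gamma_i^2+O(g^2))\beta$ and $U_l^+=U_l+O(g^2)\beta$ for $l>i$.

**Step 4:** The last column of $F$ is positive. With (21) and (22), this shows that both (31) and (32) have the form

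$$B_l^+=(b_lg+O(g^3))\beta\quad(\text{all }l),\qquad U_j^+=(c_jg^2+O(g^4))\beta\quad(j<i),$$

$$U_i^+=(c_i+O(g^2))\beta,\qquad U_l^+=U_l+O(g^2)\beta\quad(l>i).$$

The coefficients $b_l,c_j$ are positive and come from a finite list independent of $g$, and $c_i<1/3$.

For small $g$, these formulas give (c) and the first part of (b). For $l>i$, (c) gives $V_l^+-V_l\ge(g/2-O(g^2))\beta\ge0$. Moreover, $U_l$ keeps its sign, because $|U_l|>g\beta$.

The ratios $B_l^+/U_1^+$ lie between positive bounds which depend on $g$ but not on $K$, and we choose $K$ accordingly. By (29), $U_1^+\ge c\varepsilon^{5/4}\ge(\varepsilon^+)^{3/2}$. Finally, $B^+>0$, so $\mu_l^++B_l^+\ge\varepsilon-\beta/2\ge\varepsilon^+$. The new state is therefore regular. ■

### 4.4 Proof of Theorem 6

The upper bound in (19) follows from Theorem 5 and Theorem 11 below. For the lower bound we check the initial state, count the episodes, and convert the count into an error estimate.

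**Step 1:** The first $r$ steps are cuts. They lead to a state with $p=G^\top\eta$, $\mu=0$ and, up to errors $O(\eta_0^2)$,

$$y=\gamma+R^{1/2}\eta,\qquad u=-\Gamma G^\top\eta,\qquad B=(I-R-G\Gamma G^\top)\eta.$$

For small $\eta_0$ it follows that $U=-g(I+\Gamma)F^\top\eta+O(g^3)\eta_0$. We have $(F^\top\eta)_r>0$, while for $j<r$,

$$(F^\top\eta)_j\le(1+a(r-2)-8ar)\eta_0<0.$$

Thus $U_1,\dots,U_{r-1}>0$, all the $|U_l|$ are of exact order $g\eta_0$, and all the $B_l$ are positive and of exact order $\eta_0$. This state is regular when $g$ is small, $K$ is large and $\eta_0$ is small.

By Lemma 9, the rest of the run is an infinite succession of episodes. Along it $\varepsilon$ decreases, and it tends to zero by (25). Infinitely many episodes have level $r$, since otherwise $V_r\le\varepsilon$ would eventually be positive and nondecreasing.

**Step 2:** We claim that, for some $c_0>0$ and all small $\epsilon$, the following holds. *Let an episode $X$ of level at least $i$ end with $\varepsilon\le\epsilon$, and let the next episode $X'$ of level at least $i$ have level exactly $i$. Then at least $(c_0\log(1/\epsilon))^i$ cycles separate the ends of $X$ and $X'$.*

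For $i=1$ this is contained in Lemma 9. Let $i\ge2$, let $\beta$ be the size of $X$, and let $d$ be the number of episodes of level $i-1$ between $X$ and $X'$.

At the end of $X$ we have $V_{i-1}\ge c\beta$ and $\Sigma_i\le\beta$. Until $X'$ begins, $\Sigma_i$ does not increase. Episodes of level below $i-1$ do not decrease $V_{i-1}$. An episode of level $i-1$ has size at least $V_{i-1}$, so by (b) it multiplies $V_{i-1}$ by at least $c$. At the beginning of $X'$, (a) therefore gives

$$c^{d+1}\beta\le V_{i-1}\le|U_{i-1}|\le\epsilon^c|U_i|\le\epsilon^c\beta.$$

Hence $d\ge c_0\log(1/\epsilon)$. The induction hypothesis applies to each of these $d$ episodes, paired with the last preceding episode of level at least $i-1$. The resulting time intervals are disjoint, which proves the claim.

**Step 3:** Let the $j$th episode of level $r$ have size $\beta_j$ and end at time $k_j$ with $\varepsilon=\varepsilon_j$. By (b) and (c),

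$$c\beta_j\le\beta_{j+1}\le\varepsilon_j\le\beta_j/2.$$

Thus $e^{-Cj}\le\varepsilon_j\le2^{-j}$. Step 2 gives $k_{j+1}-k_j\ge cj^r$, and so $k_j\ge cj^{r+1}$.

At every time $k\ge r$, also inside a cycle, (4) reads $\Delta_k=\frac12\|x^k\|^2+\frac12\sum_iy_ip_i^2$. The first equivalence in (25) shows that $\Delta_k\asymp\|x^k\|^2$. Since $\Delta_k$ is nonincreasing, for $k_j\le k\le k_{j+1}$ and large $j$ we conclude that

$$\|x^k\|\ge c\|x^{k_{j+1}}\|\ge c\,\varepsilon_{j+1}\ge e^{-Cj}\ge\exp\big(-Ck^{1/(r+1)}\big).$$

This completes the proof. ■

**Remark 10** *The sets in Theorem 6 are smooth, their interiors have a common point, and strict complementarity holds. By [13], Dykstra's algorithm with exact projections converges linearly for them. The loss is therefore caused by the passage to super half-spaces.*

## 5 Particular Cases

It remains to verify (D3). That the two constructions below produce δ-SHS's is proved in [3, Theorems 14 and 15]. For an affine $q_i$, both give $S^k=Q_i$. We therefore consider a late step $k$ at which some $i\in J$ is cut, and let $L$ be a Lipschitz constant of $\nabla q_i$ near $x^*$.

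### 5.1 Half-spaces Constructed from Subgradients

**Theorem 11** *Let (A) and (D1) hold, and let $S^k$ be given by (18), with a subgradient wherever $q_{i(k)}$ is not differentiable. Then (D3) holds.*

**Proof.** The linearization of $q_i$ at $x^k$ is nonpositive at $x^{k+1}$. Hence $q_i(x^{k+1})\le\frac L2\|x^{k+1}-x^k\|^2$. ■

### 5.2 Half-spaces Constructed from Interior Points

Fix points $y^i\in\operatorname{int}Q_i$. When $i$ is cut, let $\bar x$ be the boundary point of $Q_i$ on the segment $[x^k,y^i]$, take $b\in\partial q_i(\bar x)$, and put

$$S^k=\{x\mid\langle b,x-\bar x\rangle\le0\}.\tag{33}$$

**Theorem 12** *Let (A) and (D1) hold, and let $S^k$ be given by (33). Then (D3) holds.*

**Proof.** Since $q_i(\bar y)<0$, we have $q_i(y^i)<0$ (see [12, Theorem 7.6]). Write $\bar x=x^k+\lambda(y^i-x^k)$. Convexity gives $\lambda\le q_i(x^k)/|q_i(y^i)|$, so $\bar x\to x^*$.

The subgradient inequality gives $\langle b,\bar x-y^i\rangle\ge|q_i(y^i)|$. As $x^k-\bar x$ is a positive multiple of $\bar x-y^i$, and $x^{k+1}\in S^k$, it follows that

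$$c\|x^k-\bar x\|\le\langle b,x^k-\bar x\rangle\le\langle b,x^k-x^{k+1}\rangle\le C\|x^{k+1}-x^k\|.$$

Therefore $q_i(x^{k+1})\le\frac L2\|x^{k+1}-\bar x\|^2\le C\|x^{k+1}-x^k\|^2$. ■

**Remark 13** *Under (A), (D1) and (D2), the rate (14) thus holds for both constructions. We make no claim for underrelaxed half-spaces, or for problems which violate (D2). Theorem 6 concerns the worst case, and particular problems may converge faster.*
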